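# The Price of Compressing a Cluster Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature learner that finds $k$ clusters can give each one a one-hot code, after which a linear classifier can fit any labeling of the clusters. We ask how much risk it must accept if it may output only $\delta k$ features and does not know the task. We show that the optimal risk has a limit as $k\to\infty$, and that this limit is the same for the worst task as for a random one. A moment curve with random signs achieves risk at most $\frac12-\sqrt{\delta(1-\delta)}+o(1)$ on all tasks simultaneously, for every $\delta\le\frac12$. At $\delta=\frac12-\eta$ the optimal risk is $\eta^2$ up to a logarithmic factor, whereas Gaussian features have risk at least of order $\eta/\ln(1/\eta)$. Re-encoding clusters can therefore produce a positive risk gap without adding any dimensions. The construction also gives the lower bound $2d+2t+(2\sqrt2-o(1))\sqrt{dt}$ for Radon partitions in $\mathbb R^d$ with tolerance $t$, whenever $\sqrt d\ll t\ll d^2$.

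## 1 Introduction

Features learned without labels have to serve tasks that are specified later. McNamara, Ong and Williamson [MOW16] measure their value by the *risk gap*, the risk of a supervised learner on the raw inputs minus its risk on the features. Their main example finds $k$ clusters and sends them to the coordinate vectors of $\mathbb R^k$. Every task whose labels are constant on clusters then becomes linearly separable. This uses one feature per cluster, and exact separability of all tasks needs at least $k-1$ features. A positive risk gap, however, only calls for small risk. How short can the code be if some risk is allowed?

Our main contribution is a code that fits every task nearly as well as any code of its length can. With $d$ features it encodes about
$$2d+2t+2\sqrt{2dt}$$
clusters so that each labeling is fitted with at most $t$ mistakes, provided $\sqrt d\ll t\ll d^2$. For large $k$, this means that $0.4k$ features give risk below $0.011$ on every task. No code can improve the term $\sqrt{dt}$ by more than a factor $O(\sqrt{\ln(2+d/t)})$. Its order is thus settled when $d=O(t)$. We do not remove the logarithm when $t\ll d$.

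Section 2 discusses earlier work. Section 3 states the bounds for clusters of equal mass. Section 4 treats unequal masses and finite samples, and derives a risk gap. Proofs are in the Supplement.

### 1.1 This is not a capacity calculation

Two points separate our question from the usual count of separable labelings. 1) By Cover's theorem [Cov65], all sets of $k$ points in general position in $\mathbb R^d$ have the same number of separable labelings. Risk depends on how those labelings are spread through the cube, and we show that this varies greatly between codes. 2) One code must serve all $2^k$ tasks. For a random code we therefore need a failure probability below $2^{-k}$ per task, even when only a tiny fraction of mistakes is allowed.

## 2 Related work

Approximate versions of dimension complexity, or sign rank, are studied in [KMS20, CMW24]. Our question is a deterministic form of the fixed-marginal notion in [KMS20], for the class of all labelings. Here the dimension is plainly of order $k$, and the issue is how it depends on the risk.

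The least number of mistakes of a perceptron on random patterns was studied by Gardner and Derrida [GD88]. Stojnic [Sto13] proved rigorous bounds for Gaussian patterns. Our Theorem 3 is a version of that bound which allows a bias term, and we include it as a baseline. Perceptrons with binary weights and random patterns have also been used for lossy compression [HKN02]. In our setting the weights are real and the patterns are designed.

### 2.1 Relationship to Radon partitions with tolerance

Let $N(d,t)$ be the least $N$ such that any $N$ points in $\mathbb R^d$ split into two parts whose convex hulls still meet after any $t$ points are deleted. A set with no such partition is exactly a code that fits every labeling with at most $t$ mistakes. The problem goes back to Larman [Lar72]. The closest bounds are the following.

- García-Colín and Larman [GL15] prove $N(d,t)\ge 2d+t+1$ for $2\le t\le d/2$.
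- Soberón [Sob15] proves $N(d,t)\ge 2(t+\lfloor d/2\rfloor+1)$.
- Lopez and Soberón [LS26] prove $N(d,t)=2t+\Theta_d(t^{1/2-1/(2d)})$ for fixed $d\ge2$.

The first bound and Cover's count already imply that $k/2$ features is the threshold for vanishing risk. Our subject is what happens below it. For $\sqrt d\ll t\ll d$, Theorem 1 raises the excess over $2d$ from $t+1$ to $(2\sqrt2-o(1))\sqrt{dt}$. At $t=d$ it gives $(4+2\sqrt2-o(1))d$, where the second bound gives $3d+O(1)$.

Our converse bounds use standard tools: random labelings as in [Sob18], random deletion as in [CS89], and chaining.

### 2.2 Relationship to oriented matroids and percolation

Our code realizes a Lawrence oriented matroid [LW81]. Ramírez Alfonsín [RA01] brought these matroids to Larman's problem and described their separable labelings by staircase paths in a sign matrix. Both [RA01] and [GL15] use explicitly designed matrices.

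We choose the matrix at random and compare the number of mistakes with a Bernoulli last-passage time. Seppäläinen [Sep98] found the limit shape of that model, which is the origin of the curve $\frac12-\sqrt{\delta(1-\delta)}$. Johansson [Joh01] found its exact law, which we use. It is well known that one tail of a passage time is very thin because many disjoint routes must fail together [Kes86]. Lemma 6 gives a quantitative form that remains valid for $t\ll d$, and Lemma 7 applies the same idea to arbitrary codes.

## 3 When a short code supports every task

### 3.1 Problem statement

Write $[k]=\{1,\dots,k\}$. A *code* is a map $f:[k]\to\mathbb R^d$, and a *task* is a vector $y\in\{\pm1\}^k$. Define
$$\operatorname{err}(f,y)=\min_{g\text{ affine}}\#\{j: y_j\,g(f(j))\le0\}.$$
If the clusters have equal mass, $\operatorname{err}(f,y)/k$ is the least zero/one risk of a linear classifier with a bias term. With $y$ uniform in the expectation, put
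$$E_{\max}(k,d)=\min_f\max_y\operatorname{err}(f,y),\qquad E_{\rm avg}(k,d)=\min_f\mathbb E_y\operatorname{err}(f,y).$$
Both are nonincreasing in $d$ and nondecreasing in $k$. Adding one cluster raises either by at most one.

Let $K(d,t)$ be the largest $k$ with $E_{\max}(k,d)\le t$. A small perturbation puts a code in general position without increasing any error, so $K(d,t)=N(d,t)-1$. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

### 3.2 Bounds on dimension and risk

The *signed moment code* is
$$f(j)=\big(s_{1j}9^{j},\ s_{2j}9^{2j},\ \dots,\ s_{dj}9^{dj}\big),$$
where the $s_{ij}$ are independent uniform signs. Our main result bounds the number of clusters it can encode.

**Theorem 1.** *Let $d,t\ge1$ be integers and let $\zeta=\big(\max(d,t)/\min(d,t)^2\big)^{1/3}$. Suppose $\zeta\le10^{-3}$, and let*
$$k=\big\lfloor 2d+2t+(2\sqrt2-1000\zeta)\sqrt{dt}\big\rfloor .$$
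*With probability at least $1-e^{-4k}$, the signed moment code has $\operatorname{err}(f,y)\le t$ for every $y\in\{\pm1\}^k$. In particular $K(d,t)\ge k$. Conversely, for all $d,t\ge1$,*
$$K(d,t)\le 2d+2t+C\sqrt{dt\ln(2+d/t)}.$$

When the number of features is proportional to the number of clusters, there is a single optimal risk curve.

**Theorem 2.** *For each $\delta\in(0,1)$, the quantities $E_{\max}(k,\lfloor\delta k\rfloor)/k$ and $E_{\rm avg}(k,\lfloor\delta k\rfloor)/k$ converge to a common limit $\rho(\delta)$. It is zero for $\delta\ge\frac12$. For $\delta=\frac12-\eta<\frac12$,*
$$\max\left\{\frac{\eta^2}{2\ln(1/\eta)},\ \frac12-C\sqrt\delta\right\}\ \le\ \rho(\delta)\ \le\ \frac12-\sqrt{\delta(1-\delta)}\ \le\ 2\eta^2 .$$

This determines the exponents at both ends of the curve:
$$\rho(\tfrac12-\eta)=\eta^{2+o(1)}\quad(\eta\to0),\qquad \tfrac12-\rho(\delta)=\Theta(\sqrt\delta)\quad(\delta\to0).$$

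The usual way to shorten a one-hot code is to multiply it by a Gaussian matrix. That gives the wrong exponent near the threshold.

**Theorem 3.** *Fix $\eta\in(0,\frac14]$ and let $d=\lfloor(\frac12-\eta)k\rfloor$. Let $z(1),\dots,z(k)$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $y$ be an independent uniform task. With probability tending to one as $k\to\infty$,*
$$\operatorname{err}(z,y)/k\ge c\,\eta/\ln(1/\eta).$$

| Code | Limiting risk | Tasks |
|---|---|---|
| Truncated one-hot | $\frac14+\frac\eta2$ | worst |
| Gaussian | at least $c\eta/\ln(1/\eta)$ | almost all |
| Signed moment | at most $\eta^2+O(\eta^4)$ | all |
| Any code | at least $\eta^2/(2\ln(1/\eta))$ | average |

*Table 1: Risk for $k$ clusters of equal mass and $(\frac12-\eta)k$ features, with $\eta$ small and $k\to\infty$.*

### 3.3 Components of the argument

Let $A_{ij}$, for $0\le i\le d$ and $j\in[k]$, be independent uniform signs. Generate the signed moment code by setting $s_{ij}=A_{0j}A_{ij}$.

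A *staircase* consists of a nondecreasing map $\iota:[k]\to\{0,\dots,d\}$ and signs $\sigma_0,\dots,\sigma_d$. Its *output* at $j$ is $\sigma_{\iota(j)}A_{\iota(j),j}$. Let $G(y)$ be the least Hamming distance from $y$ to the output of a staircase. The first step shows that linear classifiers can follow staircases.

**Lemma 4.** *For every sign matrix $A$, we have $\max_y\operatorname{err}(f,y)\le\max_yG(y)$.*

Assume $n=k-d\ge1$. For independent fair bits $W_{is}$, define the last-passage time
$$L=\max_{0\le i_1\le\dots\le i_n\le d}\ \sum_{s=1}^nW_{i_s,s}.$$
Each time a staircase enters a new row, it can match one label by choosing that row's sign. This is why only $n=k-d$ positions appear in $L$.

**Lemma 5.** *For each fixed $y$ and every $t$, we have $\Pr(G(y)>t)\le\Pr(n-L>t)$.*

The next estimate is strong enough for a union bound over tasks.

**Lemma 6.** *Let $d,t\ge1$ and $k>d+t$ be integers. Put $u=\min(d,t)$ and $v=\max(d,t)$. Suppose that $\kappa\in(0,1]$ satisfies*
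$$\kappa^2u\ge1600\qquad\text{and}\qquad k-2v\le2(1-\kappa)\sqrt{u(k-u)}.$$
*Then $\Pr(n-L>t)\le\exp(-\kappa^3u^2/12800)$.*

The existence of $\rho$ rests on turning any code that is good on average into one that is good for all tasks. The number of extra features does not grow with the number of copies.

**Lemma 7.** *Let $b,r,n\ge1$ be integers, let $\gamma>0$, and put $m=\lceil b/\gamma^2\rceil$. Then*
$$E_{\max}\big(nb,\ r(n+m)\big)\le n\big(E_{\rm avg}(b,r-1)+\gamma b\big).$$

The last lemma supplies the converse near the threshold. Here $x_+=\max(x,0)$.

**Lemma 8.** *For every code $f:[k]\to\mathbb R^d$, every $t\ge0$ and every $p\in(0,1)$, a uniform task satisfies*
$$\Pr(\operatorname{err}(f,y)\le t)\le p^{-t}\exp\left(-\frac{((1-p)k-2d-2)_+^2}{2k}\right).$$

## 4 Application of Theorems 2 and 3: Compressed cluster representation

We now return to the pipeline of [MOW16]. Suppose a clustering step has produced disjoint regions $X_1,\dots,X_k$. Assume that the mass outside them is at most $\epsilon_A$, and that the label is almost surely constant on each region.

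The feature learner receives a fresh unlabeled sample of size $m_u$ and outputs a map $f$. The hypothesis learner minimizes empirical zero/one risk over affine classifiers, using an independent labeled sample of size $m_l$. It returns $h$ on the raw inputs and $h^Z$ on the features. The risk gap is $\Delta R=R(h)-R(h^Z\circ f)$.

### 4.1 Compression works for arbitrary cluster masses

Fix $\delta\in(0,1)$ and $\epsilon>\rho(\delta)$. Choose a code $f_0:[b]\to\mathbb R^{r-1}$ with $r/b<\delta$ that makes at most $\epsilon b$ mistakes on every task. Supplement C shows that one exists. The feature learner works as follows.

1. Sort the regions by decreasing empirical mass. Cut the list into groups of $b$, the last possibly shorter.
2. Give the first group a one-hot code on $b$ coordinates.
3. Give each later group its own $r$ coordinates, and encode its $a$th region there by $(1,f_0(a))$.
4. Send all points outside the regions to zero.

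**Theorem 9.** *For all $k\ge k_0(\delta,\epsilon)$, this learner uses at most $\lfloor\delta k\rfloor$ features. For any $\xi\in(0,1)$, with probability at least $1-\xi$,*
$$R(h^Z\circ f)\le\epsilon+\epsilon_A+C\sqrt{\frac{k+\ln(1/\xi)}{\min(m_u,m_l)}}.$$

Equal masses are therefore asymptotically the hardest case. The grouping also removes the growth with $k$ of the entries in the signed moment code: the feature values come from a finite set depending only on $\delta$ and $\epsilon$.

### 4.2 Re-encoding in the same dimension improves risk

When clusters outnumber input coordinates, the benefit of a one-hot code could be attributed to its larger dimension. The next result has a positive gap with the dimension and the hypothesis class unchanged.

**Corollary 10.** *Fix a sufficiently small $\eta>0$ and put $d=\lfloor(\frac12-\eta)k\rfloor$. Let $P_X$ be uniform on $k$ independent standard Gaussian points in $\mathbb R^d$, labeled by a uniform task. Suppose $\min(m_u,m_l)/k\to\infty$. Run the learner above with these points as regions, $\delta=\frac12-\eta$ and $\epsilon=3\eta^2$. With probability tending to one, its feature map $f:\mathbb R^d\to\mathbb R^d$ satisfies*
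$$R(h^Z\circ f)\le4\eta^2\qquad\text{and}\qquad\Delta R\ge c\,\eta/\ln(1/\eta).$$

## 5 Conclusion

Below half a feature per cluster, the unavoidable risk of a cluster representation grows quadratically in the shortfall, up to a logarithm. One code attains this rate for all tasks, and Gaussian compression does not attain it even for typical tasks.

We have not determined $\rho$ exactly, and we do not know whether $\rho(\frac12-\eta)/\eta^2$ stays bounded away from zero. Our constants make the results asymptotic. They concern zero/one risk minimization and make no claim about training with a convex surrogate.

---

# Supplementary material

## A Main theorem proofs and standard results

### A.1 Standard results

**Lemma 11** ([Joh01, Section 5]). *Let $L$ be as in Section 3.3, with $k=n+d$. Then $L+d$ has the law of $\max H$, where $H$ is a random $(d+1)$-element subset of $\{0,\dots,k\}$ with*
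$$\Pr(H)\ \propto\prod_{h<h'\text{ in }H}(h'-h)^2\ \prod_{h\in H}\binom kh .$$

**Lemma 12** (see [DL01, Chapters 2–4]). *Affine classifiers on $\mathbb R^d$ have VC dimension $d+1$. Consequently:*

1. *They induce at most $\sum_{i\le d+1}\binom mi$ labelings of any $m$ points.*
2. *Every code $f:[k]\to\mathbb R^d$ satisfies $\mathbb E_y[k-2\operatorname{err}(f,y)]\le C\sqrt{(d+1)k}$.*
3. *With probability at least $1-\xi$, empirical risk minimization on $m$ examples has risk within $C\sqrt{(d+1+\ln(1/\xi))/m}$ of the best in the class.*

**Lemma 13** ([Gor88], with Gaussian concentration). *Let $\Sigma$ be a closed subset of the unit sphere of $\mathbb R^k$. Let $w=\mathbb E\max_{x\in\Sigma}\langle g,x\rangle$ for standard Gaussian $g$. If $w<\sqrt{m-1}$, a uniformly random subspace of codimension $m$ meets $\Sigma$ with probability at most $\exp(-(\sqrt{m-1}-w)^2/2)$.*

### A.2 Proof of Theorem 1

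*Construction.* Let $u=\min(d,t)$, $v=\max(d,t)$ and $k_*=2u+2v+2\sqrt{2uv}$. Since $1000\zeta\le1$,
$$4u\le2u+2v\le k\le k_*<7v.$$
Put $\kappa=40(k/u^2)^{1/3}$. Then $\kappa\le77\zeta\le1$ and $\kappa^2u=1600(k^2/u)^{1/3}\ge1600$.

Let $\phi(s)=s-2v-2\sqrt{u(s-u)}$. The identity $k_*-u=(\sqrt u+\sqrt{2v})^2$ gives $\phi(k_*)=0$. For $s\ge4u$ we have $\phi'(s)\ge1-1/\sqrt3>0.42$. Since $k_*-k\ge1000\zeta\sqrt{uv}$,
$$\phi(k)\le-420\,\zeta\sqrt{uv}\le-2\cdot77\,\zeta\sqrt{7uv}\le-2\kappa\sqrt{u(k-u)}.$$
This is the remaining hypothesis of Lemma 6. By Lemmas 5 and 6, each task satisfies
$$\Pr(G(y)>t)\le\exp(-64000k/12800)=e^{-5k}.$$
A union bound and Lemma 4 show that the code fails with probability at most $2^ke^{-5k}\le e^{-4k}$.

*Converse.* Suppose $E_{\max}(k,d)\le t$. If $t>d$, Lemma 12(2) gives $k\le2t+C\sqrt{dk}$. Hence $k=O(t)$, and then $k\le2t+O(\sqrt{dt})$.

If $t\le d$, apply Lemma 8 to an optimal code, with $p=\frac12\sqrt{t/d}$. Its left side is one, so
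$$k\le2d+2+pk+\sqrt{2kt\ln(1/p)}.$$
As $p\le\frac12$ and $t\ln(1/p)\le d$, this gives $k=O(d)$. Substituting that bound on the right gives $k\le2d+O(\sqrt{dt\ln(2+d/t)})$. ∎

### A.3 Proof of Theorem 2

Define
$$\rho(\delta)=\inf\{E_{\rm avg}(b,r-1)/b:\ b,r\ge1,\ r/b<\delta\}.\tag{1}$$
Fix a pair $(b,r)$ admissible in (1) and fix $\gamma>0$. Apply Lemma 7 with $n=\lceil k/b\rceil$. For large $k$ we have $r(n+m)\le\lfloor\delta k\rfloor$. Taking the infimum over $b,r,\gamma$ gives
$$\limsup_kE_{\max}(k,\lfloor\delta k\rfloor)/k\le\rho(\delta).$$
Now fix an integer $q>1/\delta$. The pair $(k+q,\lfloor\delta k\rfloor+1)$ is admissible, so
$$\rho(\delta)\le\frac{E_{\rm avg}(k,\lfloor\delta k\rfloor)+q}{k+q}.$$
Since $E_{\rm avg}\le E_{\max}$, both limits exist and equal $\rho(\delta)$.

For $\delta\le\frac12$, the number
$$\epsilon_*=\tfrac12-\sqrt{\delta(1-\delta)}=\tfrac12(\sqrt{1-\delta}-\sqrt\delta)^2$$
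satisfies $2\delta+2\epsilon_*+2\sqrt{2\delta\epsilon_*}=1$. Take any $\epsilon>\epsilon_*$ and set $d=\lfloor\delta k\rfloor$, $t=\lfloor\epsilon k\rfloor$. Then $\zeta\to0$, and Theorem 1 gives $K(d,t)\ge k$ for large $k$. Thus
$$\rho(\delta)\le\epsilon_*=\frac{\eta^2}{\frac12+\sqrt{\delta(1-\delta)}}\le2\eta^2 .$$
In particular $\rho(\frac12)=0$, and monotonicity handles $\delta>\frac12$.

For $\delta<\frac12$, Lemma 8 with $p=\eta$ and $t=E_{\max}(k,\lfloor\delta k\rfloor)$ gives $t\ln(1/\eta)\ge(\eta k-2)_+^2/(2k)$. This proves the first lower bound. The second follows from Lemma 12(2). ∎

### A.4 Proof of Theorem 3

Put $\epsilon=c\eta/\ln(1/\eta)$ and $\psi=\epsilon\ln(1/\epsilon)$, with $c<1$. Then $\epsilon\le\frac14$ and $\psi\le c(2+\ln(1/c))\eta$. Choosing $c$ small therefore makes $\psi/\eta$ as small as we wish. Condition on $y$, which we may assume has $(\frac12+o(1))k$ entries of each sign.

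Let $\mathcal K$ consist of the vectors $x\in\mathbb R^k$ for which there are $b\in\mathbb R$ and $S\subset[k]$ with
$$|S|\le\epsilon k,\qquad x_j+by_j\ge0\quad(j\notin S).$$
It is a finite union of polyhedral cones. The subspace $V=\{(y_j\langle\theta,z(j)\rangle)_j:\theta\in\mathbb R^d\}$ is uniformly random of dimension $d$. If $\operatorname{err}(z,y)\le\epsilon k$, some $x\in V$ satisfies the inequalities above strictly. This $x$ is nonzero, because $by$ has at most $(\frac12+o(1))k$ positive entries. So it suffices to show that $V\cap\mathcal K=\{0\}$ with probability tending to one.

Let $g$ be standard Gaussian in $\mathbb R^k$ and let $a_j=(-g_j)_+$. For $\tau^2=4\ln(1/\epsilon)$ we have $\mathbb E[(1+g_j^2)\mathbf 1(|g_j|>\tau)]=O(\epsilon)$. Split the indices according to whether $|g_j|>\tau$ and use the law of large numbers. With probability tending to one, $\sum_{j\in S}(1+g_j^2)=O(\psi k)$ for all $|S|\le\epsilon k$. Hence, also with probability tending to one, all such $S$ satisfy
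$$B_\pm:=\sum_{j\notin S,\ y_j=\pm1}a_j=\Big(\frac1{2\sqrt{2\pi}}+O(\psi)\Big)k,\qquad\sum_{j\notin S}a_j^2=\Big(\frac12+O(\psi)\Big)k.$$

Take $x\in\mathcal K$ with exceptional set $S$. Set $\lambda_j=a_j\min(B_+,B_-)/B_{y_j}$ off $S$, and $\lambda_j=0$ on $S$. Then $\langle\lambda,y\rangle=0$ and $\lambda\ge0$, so $\langle\lambda,x\rangle\ge0$. Off $S$ we have $(1-O(\psi))a_j\le\lambda_j\le a_j$. Therefore
$$\|x-g\|\ge\frac{\langle\lambda,x-g\rangle}{\|\lambda\|}\ge\frac{\langle\lambda,a\rangle}{\|\lambda\|}\ge\|\lambda\|\ge\sqrt{(\tfrac12-O(\psi))k}.$$

For a unit vector $x\in\mathcal K$, the point $\langle g,x\rangle_+x$ lies in $\mathcal K$. This gives $\langle g,x\rangle_+^2\le\|g\|^2-\operatorname{dist}(g,\mathcal K)^2$. For small $c$ and large $k$, the unit vectors of $\mathcal K$ thus have width $w\le\sqrt{(\frac12+\frac\eta2)k}$. The codimension of $V$ is at least $(\frac12+\eta)k$, and Lemma 13 completes the proof. ∎

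## B Proofs of the lemmas in Section 3.3

### B.1 Proof of Lemma 4

Fix a staircase $(\iota,\sigma)$. For $1\le i\le d$ let $\tau_i=\#\{j:\iota(j)<i\}+\frac12$. Set $w_0=\sigma_0$ and $w_i=\sigma_i9^{-(\tau_1+\dots+\tau_i)}$. The affine function $g(z)=w_0+\sum_{i\ge1}w_iz_i$ satisfies
$$g(f(j))=A_{0j}\sum_{i=0}^dw_iA_{ij}9^{ij}.$$
In absolute value, term $i$ is $9^{j-\tau_i}$ times term $i-1$. This ratio is at least $3$ for $i\le\iota(j)$ and at most $\frac13$ for $i>\iota(j)$. The terms other than $\iota(j)$ therefore have total absolute value strictly less than $2\sum_{q\ge1}3^{-q}=1$ times that of term $\iota(j)$.

So the sign of $g(f(j))$ is $A_{0j}$ times the output of the staircase at $j$. It follows that $\operatorname{err}(f,(A_{0j}y_j)_j)\le G(y)$. The map $y\mapsto(A_{0j}y_j)_j$ permutes the tasks, which proves the lemma. ∎

### B.2 Proof of Lemma 5

Let $G(i,j)$ be the least number of disagreements with $y_1,\dots,y_j$ among staircases on rows $0,\dots,i$ and columns $1,\dots,j$. Such a staircase specifies $\sigma_i$ even if it does not visit row $i$. We have $G(i,0)=0$ and $G(d,k)=G(y)$.

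For $i,j\ge1$, extend an optimal staircase for $(i-1,j-1)$ by taking $\iota(j)=i$ and $\sigma_i=y_jA_{ij}$. This gives
$$G(i,j)\le G(i-1,j-1).\tag{2}$$
For $i\ge0$ and $j\ge1$, choose an optimal staircase for $(i,j-1)$ by a fixed rule that looks only at columns before $j$. Let $\sigma^*_{ij}$ be its sign for row $i$, and put $\omega_{ij}=\mathbf 1(\sigma^*_{ij}A_{ij}=y_j)$. Extending it by $\iota(j)=i$ gives
$$G(i,j)\le G(i,j-1)+1-\omega_{ij}.\tag{3}$$
Given the columns before $j$, the vector $(\omega_{ij})_i$ is uniform on $\{0,1\}^{d+1}$. Hence all the $\omega_{ij}$ are independent fair bits. So are the variables $W_{is}:=\omega_{i,i+s}$, for $0\le i\le d$ and $s\in[n]$.

Given $0\le i_1\le\dots\le i_n\le d$, go from $(0,0)$ to $(d,k)$ by $d$ diagonal steps and $n$ horizontal steps, taking the $s$th horizontal step in row $i_s$. That step ends in column $i_s+s$. By (2) and (3), $G(y)\le n-\sum_sW_{i_s,s}$. Optimizing the path gives $G(y)\le n-L$. ∎

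### B.3 Proof of Lemma 6

We write the probability as a Gram determinant and show that many of its Gram–Schmidt factors are exponentially small.

*Step 1: the determinant.* Let $\mu(h)=2^{-k}\binom kh$. Define the Krawtchouk polynomials by
$$\sum_aP_a(h)s^a=(1-s)^h(1+s)^{k-h},$$
and put $p_a=P_a/\binom ka^{1/2}$. We use three standard facts [MS77, Chapter 5].

- The polynomials $p_0,\dots,p_k$ are orthonormal in $L^2(\mu)$, and $\deg p_a=a$.
- The identity $\binom khP_a(h)=\binom kaP_h(a)$ holds. Thus the orthogonal matrix $U_{ah}=p_a(h)\sqrt{\mu(h)}$ is symmetric.
- In the variable $x=k-2h$,
$$xp_a=\alpha_{a+1}p_{a+1}+\alpha_ap_{a-1},\qquad\alpha_a=\sqrt{a(k+1-a)}.\tag{4}$$

By (4), the leading coefficient of $p_a$ in $x$ is $(\alpha_1\cdots\alpha_a)^{-1}$.

The law of $H$ in Lemma 11 is invariant under $h\mapsto k-h$. Hence $n-L=k-(L+d)$ has the law of $\min H$. The Vandermonde and Cauchy–Binet formulas give
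$$\Pr(n-L>t)=D(d,t):=\det\Big[\sum_{h>t}p_a(h)p_b(h)\mu(h)\Big]_{a,b=0}^d .$$
Let $B$ be the block of $U$ with rows $0,\dots,d$ and columns $0,\dots,t$. By symmetry of $U$,
$$D(d,t)=\det(I-BB^{\mathsf T})=\det(I-B^{\mathsf T}B)=D(t,d).$$
It therefore suffices to bound $D(u,v)$.

Write $\|Q\|_*^2=\sum_{h>v}Q(h)^2\mu(h)$. Gram–Schmidt gives
$$D(u,v)=\prod_{a=0}^u\gamma_a,\qquad\gamma_a=\min_{\deg Q<a}\|p_a-Q\|_*^2\le1.\tag{5}$$

*Step 2: a norm bound.* Put
$$\alpha=\sqrt{u(k-u)},\quad\ell=\lfloor\kappa u/40\rfloor,\quad\Lambda=2(1+0.1\kappa)\alpha,\quad w=2(1-\kappa)\alpha.$$
The hypotheses give $\ell\ge\kappa u/80$ and $\kappa\ell\ge20$. They also give $x\le w$ whenever $h>v$.

Let $\mathcal I=\{u-4\ell+1,\dots,u+\ell\}$, which is a subset of $[k]$. For $b\in\mathcal I$, both $|b-u|$ and $|u+1-b|$ are at most $0.1\kappa u$. Since $u\le k-u$,
$$(1-0.1\kappa)\alpha\le\alpha_b\le(1+0.1\kappa)\alpha\qquad(b\in\mathcal I).\tag{6}$$
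Let $J$ be the symmetric tridiagonal matrix of multiplication by $x$ in the basis $(p_b)$, restricted to indices in $\mathcal I$. By (6), $\|J\|\le\Lambda$.

Fix $a$ with $u-\ell<a\le u$. Starting from $p_{a-\ell}$, up to $2\ell$ applications of (4) involve only indices in $\mathcal I$. Let $T_m$ be the Chebyshev polynomial of degree $m$, so that $|T_m|\le1$ on $[-1,1]$. Then
$$\|T_{2\ell}(x/\Lambda)\,p_{a-\ell}\|_{L^2(\mu)}\le\|T_{2\ell}(J/\Lambda)\|\le1.\tag{7}$$

*Step 3: a test polynomial.* Let $z(x)=-1+2(x+\Lambda)/(\Lambda+w)$, which maps $[-\Lambda,w]$ onto $[-1,1]$. We claim that
$$T_\ell(z(x))^2\le1+T_{2\ell}(x/\Lambda)^2\qquad(x\le w).\tag{8}$$
This is clear on $[-\Lambda,w]$. If $x=-\Lambda(1+s)$ with $s>0$, then $w\ge0$ gives
$$1\le|z(x)|\le1+2s\le T_2(1+s).$$
Now (8) follows because $|T_\ell|$ is even and increasing on $[1,\infty)$, and $T_\ell\circ T_2=T_{2\ell}$.

By (7) and (8), the polynomial $Q_a=T_\ell(z(x))\,p_{a-\ell}$ has $\|Q_a\|_*^2\le2$. The leading coefficient of $T_\ell$ is $2^{\ell-1}$. So $Q_a$ equals $\beta_ap_a$ plus terms of lower degree, where
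$$\beta_a=\frac12\Big(\frac4{\Lambda+w}\Big)^{\ell}\prod_{b=a-\ell+1}^a\alpha_b\ \ge\ \frac12\Big(\frac{1-0.1\kappa}{1-0.45\kappa}\Big)^{\ell}\ \ge\ \frac12e^{0.35\kappa\ell}.$$
Using $Q_a/\beta_a$ in (5), and then $\kappa\ell\ge20$, gives
$$\gamma_a\le8e^{-0.7\kappa\ell}\le e^{-\kappa\ell/2}.$$
This holds for $\ell$ values of $a$. Hence $D(u,v)\le e^{-\kappa\ell^2/2}\le\exp(-\kappa^3u^2/12800)$. ∎

### B.4 Proof of Lemma 7

Let $f_0$ attain $E=E_{\rm avg}(b,r-1)$, and put $v_a=(1,f_0(a))\in\mathbb R^r$. Index the $nb$ clusters by $(j,a)\in[n]\times[b]$. Encode $(j,a)$ in $(\mathbb R^r)^{n+m}$ with $i$th block
$$M^{ij}s_{ija}v_a.$$
Here the $s_{ija}$ are independent uniform signs, and $M$ will be chosen below.

For a task $y$ and a shift $q\in[m]$, put
$$Y_q(y)=\sum_{j=1}^n\operatorname{err}\big(f_0,\ (s_{j+q,j,a}\,y_{ja})_{a\in[b]}\big).$$
For fixed $y$, all $nm$ summands are independent, lie in $[0,b]$ and have mean $E$. By Hoeffding's inequality,
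$$\Pr\big(Y_q(y)>n(E+\gamma b)\text{ for all }q\big)\le e^{-2\gamma^2nm}<2^{-nb}.$$
We can therefore fix the signs so that every task has a shift with $Y_q(y)\le n(E+\gamma b)$.

Given a task and such a shift, let $w_j\in\mathbb R^r$ attain the $j$th summand. Put weight $M^{-j^2/2}w_j$ on block $j+q$ for each $j\in[n]$, and zero on the other blocks. The score of cluster $(j',a)$, divided by $M^{qj'+j'^2/2}$, is
$$\sum_jM^{-(j-j')^2/2}\,s_{j+q,j',a}\langle w_j,v_a\rangle.$$
As $M\to\infty$, this tends to $s_{j'+q,j',a}\langle w_{j'},v_a\rangle$. The limit is nonzero with sign $y_{j'a}$ for all but $Y_q(y)$ clusters. There are finitely many tasks, so one sufficiently large $M$ works for all of them. ∎

### B.5 Proof of Lemma 8

Delete each cluster independently with probability $p$. Let $F$ be the event that some affine function has strictly the correct sign on every surviving cluster. If $\operatorname{err}(f,y)\le t$, all mistakes of an optimal classifier are deleted with probability at least $p^t$. Thus
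$$\Pr(F)\ge p^t\Pr(\operatorname{err}(f,y)\le t).$$
Given a set of $m$ survivors, Lemma 12(1) bounds the probability of $F$ by $\Pr(\operatorname{Bin}(m,\frac12)\le d+1)$. Averaging over the survivors gives
$$\Pr(F)\le\Pr\big(\operatorname{Bin}(k,\tfrac{1-p}2)\le d+1\big).$$
Hoeffding's inequality completes the proof. ∎

## C Supplementary material for the application

### C.1 Proof of Theorem 9

By (1), some pair $(b_0,r_0)$ has $r_0/b_0<\delta$ and $E_{\rm avg}(b_0,r_0-1)<\epsilon b_0$. Apply Lemma 7 to it with $\gamma$ small and then $n$ large. This gives the code $f_0$ required in Section 4.1, with $b=nb_0$ and $r=r_0(n+m)+1$. The learner uses at most $b+rk/b$ coordinates, which is at most $\lfloor\delta k\rfloor$ for large $k$.

Different groups use disjoint coordinates. For any task, one linear classifier therefore fits the first group exactly and errs on at most $\epsilon b$ regions of each later group. Each of these regions has empirical mass at most $1/b$ times the total for the preceding group. The misclassified regions thus have total empirical mass at most $\epsilon$.

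Apply Hoeffding's inequality to all $2^k$ unions of regions. With probability at least $1-\xi/2$, the true mass of each union exceeds its empirical mass by at most
$$\sqrt{\frac{k\ln2+\ln(2/\xi)}{2m_u}}.$$
Points outside the regions add at most $\epsilon_A$ to the risk. Finally, condition on $f$ and apply Lemma 12(3) to the labeled sample, with failure probability $\xi/2$. ∎

### C.2 Proof of Corollary 10

Theorem 2 gives $\rho(\frac12-\eta)\le2\eta^2<3\eta^2$. Apply Theorem 9 with $\epsilon_A=0$ and $\xi=1/k$, padding the features with zeros to dimension $d$. Then $R(h^Z\circ f)\le4\eta^2$ with probability tending to one.

By Theorem 3, with probability tending to one every affine classifier on the inputs, including $h$, has risk at least $c\eta/\ln(1/\eta)$. For small $\eta$, the quantity $4\eta^2$ is at most half of this. The bound on $\Delta R$ follows after halving $c$. ∎
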